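# Confusion, Not Overlap: Discriminator Errors Certify Contrastive Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contrastive pre-training for unsupervised domain adaptation (UDA). Graph-based explanations of its success require source and target images to produce the very same augmented views. Experiments measure something else: how often a trained network confuses their views. In this paper, we prove that the measured quantity suffices, even if no two inputs ever share a view. Suppose there are $r$ classes, and cross-domain discriminators err more than $2r$ times as often on matching classes as on mismatched ones. Under a mixing condition that also refers only to bounded-size networks, spectral contrastive pre-training then yields features on which a source-trained linear probe transfers. The factor $2r$ is exact. We also construct a single problem on which target accuracy alternates between above 99% and below 1%, any prescribed number of times, as the encoder grows.

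## 1 Introduction

In UDA, a learner sees labeled source data and unlabeled target data and must classify the target. Shen et al. (2022) found that contrastive pre-training on both domains solves this problem well while keeping the domains far apart. They explained this through the *augmentation graph*, whose edges join two views of the same input. In their block model, the key condition is that the weight $\alpha$ across domains within a class exceeds the weight $\gamma$ across both class and domain. HaoChen et al. (2022) extended this explanation to general clustered graphs.

However, a path between the domains requires a photo and a sketch to produce an identical view. Saunshi et al. (2022) argue that views of different images hardly overlap. They show that, without overlap, guarantees which ignore the function class are vacuous.

The experiments of Shen et al. do not measure edges either. They train a classifier to separate the views of two class-domain pairs and use its error as a heuristic proxy. This error can be large when the true edge weight is zero. Yet it predicts target accuracy well.

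In this paper, we show that the proxy is itself a sufficient notion of connectivity. Our assumptions concern only what networks of bounded size can do. The data distribution, augmentations, depth and class proportions are otherwise arbitrary.

- **Discriminator errors certify transfer** (Theorems 1 and 2). Let $\alpha$ and $\gamma$ denote discriminator errors. If $\alpha>2r\gamma$ and each class-domain pair mixes internally, then contrastive features transfer. This holds for every near-minimizer, at all but polynomially many of the encoder sizes covered by the assumptions.
- **One classifier predicts the outcome** (Corollary 3). The confusion matrix of a near-optimal $2r$-way discriminator determines which label each target class receives, right or wrong.
- **The threshold is exact** (Proposition 4). No smaller constant can replace $2r$.
- **The true graph does not determine transfer** (Theorem 5). On one problem with no overlap, successive ranges of encoder sizes can realize any prescribed sequence of label permutations.

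Why should the failure of a classifier constrain an encoder? An encoder learns the augmentation graph projected onto the span of its hidden units. Such a projection can have negative weights, so graph arguments do not apply to it. We show that a few extra units make the projection nearly nonnegative on the group labels and tie its weights to discriminator errors. At almost every size, these units barely improve the contrastive loss. The original encoder must therefore already reflect those weights.

## 2 Related work

**Connectivity and transfer.** Shen et al. (2022) analyze a symmetric block model with feature dimension $r+1$. HaoChen et al. (2022) remove the symmetry and introduce the preconditioned probe used below. Both results need cross-domain edges and an encoder that minimizes the loss over all functions. We need neither.

**Inductive bias in contrastive learning.** Saunshi et al. (2022) analyze linear function classes with augmentation-averaged features. HaoChen and Ma (2023) treat nonlinear classes that cannot split a cluster, and our condition (C3) adapts their assumption. Luthra et al. (2026) relate the recoverability of a task to the spectrum of the two-view operator. These works concern which labels a linear head can express. They do not show that a head trained on one domain works on another. Garg et al. (2023) do treat a domain shift, for linear encoders in a Gaussian model.

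**Discriminators in domain adaptation.** The bounds of Ben-David et al. (2010) also depend on a function class, but are informative when domain discriminators are near chance. Jiao et al. (2026) combine contrastive training with an adversarial domain loss. We allow domain discriminators to be almost perfect.

**Regularity and multicalibration.** Lemma 1 uses the energy-increment method behind regularity lemmas and multicalibration (Trevisan et al., 2009; Hébert-Johnson et al., 2018). Casacuberta et al. (2024) and Marcussen et al. (2025) use multicalibration to turn computational hardness into statistical closeness. The idea that all but a few network sizes are stable under small additions is from Błasiok et al. (2024). Our contribution is the link from discriminator errors to cross-domain transfer, with its exact threshold.

## 3 Setup

### 3.1 Unsupervised domain adaptation

**Data and metric.** A natural input $u\sim P_U$ has a class in $[r]$, where $r\ge2$, and belongs to the source or the target. This gives $m=2r$ *groups* $S_1,\dots,S_r,T_1,\dots,T_r$, with arbitrary masses $p_g\ge p$. We write $1_g$ for the indicator of $u\in g$. The learner knows the unlabeled distribution and the source labels. $\mathrm{Err}$ denotes its 0-1 error on the target. All quantities are at the population level.

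**Augmentations.** Given $u$, the views $x,x^+$ are independent draws from $\mathcal A(\cdot\mid u)$. They lie in a bounded subset of $\mathbb R^d$. For a function of a view, set $\bar f(u)=\mathbb E[f(x)\mid u]$. The symbols $\mathbb E_g$ and $\mathrm{Var}_g$ condition on $u\in g$. Thus $\mathrm{Var}_g(\bar f)$ is the covariance of $f(x)$ and $f(x^+)$ within group $g$.

### 3.2 Methods

**Networks.** A network is a sequence of ReLU or threshold units, each reading the view and any earlier units. Its outputs are affine functions of the units. Its *size* is the number of units.

**Contrastive pre-training** fits a network $\phi$ with $k\ge2r$ outputs to the spectral loss of HaoChen et al. (2021),
$$\mathcal L(\phi)=-2\,\mathbb E\langle\phi(x),\phi(x^+)\rangle+\mathbb E\langle\phi(x),\phi(x')\rangle^2,$$
where $x'$ is a view of an independent input.

**Probes.** Let
$$\Sigma=\mathbb E[\phi\phi^\top],\qquad \Sigma_S=\mathbb E[1_S\bar\phi\bar\phi^\top],\qquad b_y=\mathbb E[1_{S_y}\bar\phi],$$
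where $S=\bigcup_yS_y$. A linear probe predicts $\arg\max_y\langle w_y,\bar\phi(u)\rangle$. Fix $\eta\in(0,1]$.

- The *ridge probe* of Shen et al. has $w_y=(\Sigma_S+\eta I)^{-1}b_y$.
- *Preconditioned feature averaging*, $\mathrm{PFA}_t$, has $w_y=\Sigma^{t-1}b_y$ for integers $t\ge1$ (HaoChen et al., 2022). We define $\mathrm{PFA}_0$ by $w_y=(\Sigma+\eta I)^{-1}b_y$.

We also consider a *rounded probe*. Let $z(u)\in\mathbb R^m$ be the coordinates of $\bar\phi(u)$ along the top $m$ eigenvectors of $\Sigma$, each divided by the square root of its eigenvalue. Take an optimal $m$-means clustering of $z$. A cluster $\Gamma$ receives the label $\arg\max_y\langle\mathbb E[1_\Gamma z],\mathbb E[1_{S_y}z]\rangle$.

## 4 Intuitions and Analysis

### 4.1 Theoretical setup

**Measured connectivity.** The error of a $\{0,1\}$-valued discriminator $h$ on two groups is
$$\mathrm{err}(h;g,g')=\mathbb E[1_g\,h(x)]+\mathbb E[1_{g'}(1-h(x))].$$
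Dividing by $p_g+p_{g'}$ gives the pairwise test error used by Shen et al. Fix sizes $s_0\le s^*$.

**(C1) Matching classes are hard to separate.** Every discriminator $h$ of size at most $s^*$ has $\mathrm{err}(h;T_y,S_y)\ge\alpha$ for all $y$.

**(C2) Mismatched classes are easier.** Some network of size $s_0$, the *witness*, outputs for each $y\ne j$ a discriminator $h$ with $\mathrm{err}(h;T_y,S_j)\le\gamma$. The learner is not given the witness.

**(C3) Groups mix.** Every real-valued network $f$ of size at most $s^*$ satisfies $\mathrm{Var}_g(\bar f)\le\theta\,\mathrm{Var}_g(f)$ for all $g$.

Our second theorem uses one more condition.

**(C4) Errors are rare and spread over inputs.** The witness also outputs a one-hot guess of the group that is wrong with probability at most $\nu$. Moreover, $\mathrm{Var}_g(\bar f)\le\xi$ whenever $f$ has size at most $s^*$, takes values in $[0,1]$, and has $\mathbb E[1_gf]\le3\nu$.

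For example, suppose the two views within each group are the same function of two $\theta$-correlated standard Gaussian vectors. Then (C3) holds, and Gaussian hypercontractivity gives $\xi\le(3\nu/p)^{2/(1+\theta)}=o(\nu)$.

We write
$$\Delta=\frac\alpha2-r\gamma,\qquad\lambda=1-\theta .$$
The notations $\lesssim$ and $O(\cdot)$ hide factors polynomial in $1/p$; note that $2r\le1/p$. The letter $c$ denotes a sufficiently small inverse polynomial in $1/p$. None of these factors depends on $d$, $k$ or the network size.

**Stable encoders.** Fix $\varepsilon\in(0,1)$ and put $q=s_0+5r\lceil1/\varepsilon\rceil$. An encoder is *stable* if attaching at most $q$ units and refitting its $k$ outputs lowers $\mathcal L$ by at most $\varepsilon$.

Near-minimizers are stable at almost every size. Let $L_s$ be the infimum of $\mathcal L$ over encoders of size at most $s$. Since $\mathcal L\ge\|\Sigma\|_F^2-2\,\mathrm{tr}\,\Sigma\ge-k$, the sequence $L_s$ is nonincreasing in $[-k,0]$. Hence
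$$\sum_{s\ge0}(L_s-L_{s+q})\le kq.\tag{1}$$
So, outside at most $2kq/\varepsilon$ values of $s$, every encoder of size at most $s$ with loss at most $L_s+\varepsilon/2$ is stable. This count does not depend on $s^*$. Every minimizer of $\mathcal L+(\varepsilon/q)\cdot\text{size}$ is also stable.

### 4.2 Simple example

Take two classes and four groups of equal mass. With probability $1-a$, a view clearly shows its group. With probability $a$, it is a small crop that shows the class but gives no usable cue about the domain. Every view has exactly one parent, so the graph has no path between the domains.

Suppose the encoder can tell only which of these six kinds of view it sees. On a small crop, its best guess gives probability $1/2$ to each domain. Thus $\alpha=a/4$ and $\gamma=0$. The encoder behaves as if the two domains shared these crops, and its optimal features satisfy
$$\langle\bar\phi(T_y),\bar\phi(S_j)\rangle=(4a-2a^2)\,\mathbf 1[y=j],\qquad\|\bar\phi\|^2=4-4a+2a^2.$$
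For small $a$ the domains are nearly orthogonal, yet $\mathrm{PFA}_1$ has zero target error.

A general network does not act through a fixed partition of the views. Its 0-1 errors also need not be proportional to any edge weight. The next results deal with both difficulties.

### 4.3 Theory for general distributions and networks

The first theorem is the counterpart of the block-model theorem of Shen et al., with $\theta$ in the role of the inverse block size. It allows any level of confusion between groups.

**Theorem 1.** *Assume (C1)–(C3) and $\alpha>2r\gamma$. For every stable encoder of size at most $s^*-q$,*
$$\mathrm{Err}(\mathrm{PFA}_0)\lesssim\frac{\theta+\varepsilon+\eta^2}{\Delta^2}.$$

The second theorem allows strongly correlated views, so $\theta$ may be close to 1.

**Theorem 2.** *Assume (C1)–(C4) and $\alpha>2r\gamma$. Suppose that*
$$\nu\le c\lambda,\qquad \xi\le c\lambda^2\Delta,\qquad \varepsilon\le c\lambda^2\Delta^2 .$$
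*Then every stable encoder of size at most $s^*-q$ has the following properties.*

*(a) For $1\le t\le c\Delta/\nu^2$, we have $\mathrm{Err}(\mathrm{PFA}_t)\lesssim(\xi/t^2+\varepsilon)/(\lambda\Delta)^2$.*

*(b) If $\nu^2\le c\Delta$, then $\mathrm{Err}(\text{ridge})\lesssim(\xi+\varepsilon)/(\eta\lambda\Delta)^2$.*

*(c) The rounded probe has $\mathrm{Err}\lesssim(\xi+\varepsilon)/\lambda^2$.*

*(d) The domains stay apart: a linear classifier on $\bar\phi$ predicts the domain with error $\lesssim(\xi+\varepsilon)/\lambda^2$.*

Consider the Gaussian example with fixed $\theta<1$, negligible $\varepsilon$, and $\nu\to0$. Part (a) gives vanishing error when $\Delta$ is of order $\nu$. Part (c) gives vanishing error whenever $\Delta\gg\nu^{2/(1+\theta)}$. The domains may therefore be much easier to separate than the classes.

**Proof sketch.** Regress the group indicators on the units of the encoder and the witness. Attach units that clip and compare the predictions, and repeat until the regression stops improving. The clipped predictions $\rho_g$ then behave like posterior probabilities. Pairwise errors correspond to $\mathbb E\min(\rho_g,\rho_{g'})$, while the contrastive loss sees the weights $\mathbb E[\rho_g\rho_{g'}]$. A pointwise inequality between these quantities gives the margin $\Delta$. Stability forces the encoder to reproduce the weights, and mixing passes the margin from group averages to individual inputs. The full proofs are in Appendices A.1–A.3. ∎

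The factor $2r$ is the cost of measuring two groups at a time. A single multi-class measurement avoids it and also predicts failures.

**Corollary 3.** *In place of (C1) and (C2), suppose the witness outputs predictions $(\pi^\circ_g)_g$ whose loss $\sum_g\mathbb E(1_g-\pi_g^\circ)^2$ is within $\varepsilon$ of the infimum at size $s^*$. Suppose a map $\sigma:[r]\to[r]$ and a number $\Delta>0$ satisfy*
$$\mathbb E\big[1_{T_y}\pi^\circ_{S_{\sigma(y)}}\big]\ge\mathbb E\big[1_{T_y}\pi^\circ_{S_j}\big]+\Delta\qquad\text{for all }y\text{ and all }j\ne\sigma(y).$$
*Then Theorem 1 holds with this $\Delta$, with error measured against the label $\sigma(y)$ on $T_y$. So does Theorem 2, provided $\Delta\le\nu$.*

### 4.4 Settings where transfer fails

**Proposition 4.**

*(i) Fix $r\ge2$ and $0<\kappa<2r$. For all small $\gamma>0$, some problem with equal group masses satisfies (C1)–(C4) for every $s^*\ge s_0$, with*
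$$\alpha=\kappa\gamma,\qquad\theta=\xi=0,\qquad\nu=O(\gamma),$$
*and yet every probe above misclassifies all of $T_1$ at the exact minimizer of $\mathcal L$. Here $t\le c'/\gamma$, and $\eta\le c'\gamma$ for $\mathrm{PFA}_0$, where $c'>0$ depends only on $r$ and $\kappa$.*

*(ii) For all small $b>0$, there are two problems with $r=2$ and equal group masses that satisfy (C1)–(C4) with*
$$\gamma=0,\quad\alpha=b/12,\quad\nu=b/3,\quad\lambda=1/3,\quad\xi=b,$$
*such that every learning algorithm has expected target error at least $(1-b)/2$ on one of them.*

Thus $2r$ is the exact threshold in Theorems 1 and 2. At constant $\lambda$, the requirement that $\xi/\Delta$ be small cannot be dropped for any method.

Measured connectivity depends on the size of the networks that measure it. The last result shows that transfer follows this dependence.

**Theorem 5.** *Fix $r$, $k\ge2r$, $\eta\in(0,1]$, a number $n$ of inputs per group, and permutations $\sigma_1,\dots,\sigma_I$ of $[r]$. There are a problem in which no two inputs share a view, a tolerance $\varepsilon>0$, and sizes $s_1<\dots<s_I$ with the following property.*

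*For each $i$ and at least 99% of the sizes $s\le s_i$, take any encoder of size at most $s$ with loss at most $L_s+\varepsilon/2$. Its ridge probe assigns the label $\sigma_i(y)$ to at least 99% of each $T_y$.*

Alternating between the identity and a permutation with no fixed point makes target accuracy alternate between at least 99% and at most 1%. In the construction, the augmentation graph is the same up to isomorphism for every choice of permutations.

## 5 Conclusion

Contrastive pre-training does not need the domains to share views. Given mixing within groups, it suffices that networks slightly larger than the encoder confuse matching classes often enough. This gives a rigorous role to the kind of quantity that Shen et al. measured.

Our results concern the population spectral loss and do not address optimization or InfoNCE. The conditions (C1), (C3) and (C4) range over all networks of a given size, so experiments can support them but cannot prove them. The average ratios reported by Shen et al. are also below $2r$, so our theorems do not certify those benchmarks. Proposition 4 shows that such ratios alone cannot certify these probes. Corollary 3 identifies a measurement that can, and we have not tested it empirically.

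## A Additional details for Section 4

Function norms are $L^2$ norms. Operator norms are spectral unless marked $F$.

### A.1 Two lemmas

Let $V$ be a finite-dimensional space of functions of a view that contains the constants. Let $\pi_g\in V$ be the least-squares predictor of $1_g$, and let $\rho_g$ be $\pi_g$ clipped to $[0,1]$. Define
$$\mathcal B(V)=\sum_g\mathbb E(1_g-\pi_g)^2\in[0,1],\qquad W_{gg'}=\mathbb E[1_g\pi_{g'}]=\mathbb E[\pi_g\pi_{g'}].$$

The first lemma turns discriminator errors into weights.

**Lemma 1.** *Let $\phi$ have size at most $s^*-q$. One can attach at most $q$ units, including the witness, so that the span $V$ of all units and the constants satisfies $\sum_g\|\pi_g-\rho_g\|^2\le\varepsilon$. Under (C1) and (C2), it also satisfies*
$$W_{T_yS_y}-W_{T_yS_j}\ge\Delta-O(\sqrt\varepsilon)\qquad(j\ne y).\tag{2}$$

*Proof.* Let $V_0$ be spanned by the constants and the units of $\phi$ and the witness. Given $V_i$ and its predictors, form $V_{i+1}$ by attaching:

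- the $4r$ units $(\pi_g)_+$ and $(\pi_g-1)_+$, whose difference is $\rho_g$;
- the $r$ units $h_y=\mathbf 1[\rho_{S_y}>\rho_{T_y}]$.

For some $i<\lceil1/\varepsilon\rceil$ we have $\mathcal B(V_i)-\mathcal B(V_{i+1})\le\varepsilon$. Take $V=V_i$. Every function in $V_{i+1}$ is a network of size at most $s^*$.

Clipping gives $(1_g-\pi_g)^2\ge(1_g-\rho_g)^2+(\pi_g-\rho_g)^2$. Since $\rho_g\in V_{i+1}$, the first claim follows.

By Pythagoras, the predictors in $V_i$ and $V_{i+1}$ differ by at most $\sqrt\varepsilon$ in norm. The residual of the latter is orthogonal to $V_{i+1}$. Hence
$$|\mathbb E[(1_g-\rho_g)f]|\le2\sqrt\varepsilon\qquad\text{for all }f\in V_{i+1}\text{ with }|f|\le1.\tag{3}$$
In particular, $|W_{gg'}-\mathbb E[\rho_g\rho_{g'}]|\le3\sqrt\varepsilon$.

For $y\ne j$, let $h$ be the witness discriminator. Pointwise, $\rho_{T_y}\rho_{S_j}\le\rho_{T_y}h+\rho_{S_j}(1-h)$. By (3) and (C2),
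$$\mathbb E[\rho_{T_y}\rho_{S_j}]\le\gamma+4\sqrt\varepsilon.\tag{4}$$

Now let $\omega=\min(\rho_{T_y},\rho_{S_y})=\rho_{T_y}h_y+\rho_{S_y}(1-h_y)$. By (3) and (C1), $\mathbb E\omega\ge\alpha-4\sqrt\varepsilon$. Bound $\omega$ by $\rho_{T_y}$ when it multiplies a source term, and by $\rho_{S_y}$ when it multiplies a target term. This gives
$$\omega\sum_g\rho_g\le2\rho_{T_y}\rho_{S_y}+\sum_{j\ne y}\big(\rho_{T_y}\rho_{S_j}+\rho_{T_j}\rho_{S_y}\big).$$
Since $\sum_g\pi_g=1$, we have $\|\sum_g\rho_g-1\|\le\sqrt{m\varepsilon}$. Taking expectations and using (4),
$$\mathbb E[\rho_{T_y}\rho_{S_y}]\ge\alpha/2-(r-1)\gamma-O(\sqrt\varepsilon).$$
Subtracting (4) proves (2). ∎

**Operators.** Fix this $V$. Let $C:V\to L^2(P_U)$ be the contraction $Cf=\bar f$, so that $C^*1_g=\pi_g$. Let $J:\mathbb R^m\to L^2(P_U)$ be the isometry $Je_g=1_g/\sqrt{p_g}$. Set
$$P=C^*C,\qquad B=CC^*,\qquad M=J^*BJ,$$
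$$R=(I-JJ^*)BJ,\qquad B_\perp=(I-JJ^*)B(I-JJ^*).$$
Then $BJ=JM+R$, $\;0\preceq M\preceq I$, and $M_{gg'}=W_{gg'}/\sqrt{p_gp_{g'}}$. Condition (C3) gives
$$\|(I-JJ^*)Cf\|^2=\sum_gp_g\mathrm{Var}_g(\bar f)\le\theta\|f\|^2.$$
Hence $\|R\|\le\sqrt\theta$ and $\|B_\perp\|\le\theta$. The operators $P$ and $B$ have the same nonzero eigenvalues $\tau_1\ge\tau_2\ge\cdots$, which we pad with zeros. By Courant–Fischer, $\tau_{m+1}\le\theta$.

Define $\Phi:\mathbb R^k\to V$ by $\Phi w=\langle w,\phi\rangle$, and put $K=\Phi\Phi^*$. Then $\Sigma=\Phi^*\Phi$. Expanding the loss, as in HaoChen et al. (2021), gives
$$\mathcal L(\phi)=\|K-P\|_F^2-\|P\|_F^2.$$

The second lemma shows that a stable encoder has already learned $P$.

**Lemma 2.** *If $\phi$ is stable, there is an orthogonal projection $Q$ on $V$ with*
$$KQ=K,\qquad\|(K-P)Q\|\le\sqrt\varepsilon,\qquad\|P(I-Q)\|\le\theta+\sqrt\varepsilon.$$

*Proof.* Let $Q$ project onto a subspace of dimension $\min(k,\dim V)$ containing the range of $K$. Refitting the outputs realizes every positive semidefinite operator on $V$ of rank at most $k$. The best of these has loss $-\sum_{i\le k}\tau_i^2$. Stability therefore gives
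$$\|(K-P)Q\|_F^2+\Big(\sum_{i\le k}\tau_i^2-\|PQ\|_F^2\Big)\le\varepsilon.$$
The bracket is nonnegative by Ky Fan's principle, which proves the first bound. For a unit vector $v$ with $Qv=0$, the same principle gives $\|PQ\|_F^2+\|Pv\|^2\le\sum_{i\le k+1}\tau_i^2$. Hence $\|Pv\|^2\le\tau_{k+1}^2+\varepsilon\le\theta^2+\varepsilon$. ∎

We will also use the following consequence of Chebyshev's inequality.

**(★)** Suppose each class score is within $L^2$ distance $\zeta$ of an ideal score that is constant on groups. If the ideal scores prefer the right class on every target group by a margin $\mu$, then $\mathrm{Err}\lesssim\zeta^2/\mu^2$.

### A.2 Proof of Theorem 1

We may assume $\varepsilon\le c\Delta^2$, since otherwise the bound is trivial. The margin in (2) is then at least $\Delta/2$.

The score of $\mathrm{PFA}_0$ for class $j$ is $CK(K+\eta I)^{-1}C^*1_{S_j}$. Lemma 2 gives $P\preceq K+(\theta+2\sqrt\varepsilon)I$. Therefore
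$$\|B-CK(K+\eta I)^{-1}C^*\|=\eta\,\big\|(K+\eta I)^{-1/2}P(K+\eta I)^{-1/2}\big\|\le\eta+\theta+2\sqrt\varepsilon.$$
Since $BJ=JM+R$, the function $B1_{S_j}$ is within $\sqrt\theta$ of the function equal to $W_{gS_j}/p_g$ on each group $g$. Now apply (★). ∎

### A.3 Proofs of Theorem 2 and Corollary 3

The witness's group guess gives a discriminator for $(T_y,S_y)$ with error at most $\nu$. So $\Delta\le\alpha\le\nu$. Consequently $\sqrt\varepsilon\le\nu$, and $\sqrt\varepsilon/\lambda^2$ is small. The margin in (2) is again at least $\Delta/2$. Put
$$\delta=\sqrt{\xi+\varepsilon}/\lambda,\qquad\text{so that }\delta^2\le2c\Delta.$$

**Step 1: bounds on $M$ and $R$.** We have $p_g-W_{gg}=\mathbb E(1_g-\pi_g)^2$. These numbers sum to $\mathcal B(V)$, which is at most $2\nu$ because $V$ contains the one-hot guess. Hence
$$\|I-M\|\le\mathrm{tr}(I-M)\le2\nu/p\le\lambda/4.$$
In particular, $\tau_m\ge1-\lambda/4$.

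Since $\mathbb E\pi_g=p_g$, both $\mathbb E[(1-1_g)\rho_g]$ and $\mathbb E[1_g(1-\rho_g)]$ are at most $p_g-W_{gg}+\sqrt\varepsilon\le3\nu$. Apply (C4) to $1-\rho_g$ on group $g$, and to $\rho_g$ on every other group. This gives $\|(I-JJ^*)C\rho_g\|^2\le\xi$. Since $B1_g=C\pi_g$ and $\|\pi_g-\rho_g\|\le\sqrt\varepsilon$,
$$\|R\|\lesssim\sqrt{\xi+\varepsilon}=\lambda\delta.\tag{5}$$

**Step 2: top eigenspaces.** Let $\Pi_B,\Pi_P,\Pi_K$ project onto the top $m$ eigenvectors of $B,P,K$. Note that $C\Pi_P=\Pi_BC$. We use the elementary form of the Davis–Kahan bound: if $H_1\succeq aI$ and $\|H_2\|\le b<a$, then
$$\|X\|\le\frac{\|XH_1-H_2X\|}{a-b}.$$

First take $X=(I-\Pi_B)J$, $H_1=M$ and $H_2=B(I-\Pi_B)$. The residual is $-(I-\Pi_B)R$, so
$$\|(I-\Pi_B)J\|\lesssim\delta.\tag{6}$$

Next take $X=(I-Q)\Pi_P$ on the range of $\Pi_P$, with $H_1=P$ and $H_2=(I-Q)P(I-Q)$. The residual $(I-Q)PQ\Pi_P$ has norm at most $\sqrt\varepsilon$. So $\|X\|\le4\sqrt\varepsilon/\lambda$, and Lemma 2 yields
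$$\|(K-P)\Pi_P\|\le5\sqrt\varepsilon/\lambda.\tag{7}$$
Thus the top $m$ eigenvalues of $K$ are at least $1-\lambda/2$.

Finally take $X=(I-\Pi_P)\Pi_K$ on the range of $\Pi_K$, with $H_1=K$ and $H_2=P(I-\Pi_P)$. The residual $(I-\Pi_P)(K-P)\Pi_K$ has norm at most $\sqrt\varepsilon$. The two projections have equal rank, so
$$\|\Pi_K-\Pi_P\|\le2\sqrt\varepsilon/\lambda.\tag{8}$$

**Step 3: powers of $K$ and $B$.** Let $t\ge1$ satisfy $t\sqrt\varepsilon\le1$. This includes $t=1$ and the range in part (a). Lemma 2 gives $\|K\|\le1+\sqrt\varepsilon$, so $\|K\|^t\le3$.

Write $K^t-P^t=\sum_{i<t}K^i(K-P)P^{t-1-i}$. Since $P$ commutes with $\Pi_P$, (7) gives $\|(K^t-P^t)\Pi_P\|\lesssim t\sqrt\varepsilon/\lambda$. By (6), $\|(I-\Pi_P)C^*J\|\lesssim\delta$. Since $CP^tC^*=B^{t+1}$, we obtain
$$\|CK^tC^*J-B^{t+1}J\|\lesssim t\sqrt\varepsilon/\lambda+\delta.\tag{9}$$

Decompose $B^nJ=JM_n+Y_n$ with $J^*Y_n=0$. Then $\|M_n\|\le1$, and
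$$M_{n+1}=MM_n+R^*Y_n,\qquad Y_{n+1}=RM_n+B_\perp Y_n.$$
Induction from $M_0=I$ and $Y_0=0$, together with (5), gives
$$\|Y_n\|\le\|R\|/\lambda\lesssim\delta,\qquad\|M_n-M^n\|\le n\|R\|^2/\lambda\lesssim n\delta^2.\tag{10}$$

**Proof of (a).** The score for class $j$ is $CK^tC^*1_{S_j}$. Put $n=t+1$. By (9) and (10), this score is within $O(t\sqrt\varepsilon/\lambda+\delta)$ of the ideal score $\sqrt{p_{S_j}}\,JM_ne_{S_j}$.

Since $M^n=I+n(M-I)+O(n^2\nu^2)$, the ideal score on $T_y$ equals
$$n\,W_{T_yS_j}/p_{T_y}+O(n^2\nu^2+n\delta^2).$$
Its margin is at least $n\Delta/4$. The claim follows from (★).

**Proof of (b).** Let $G=CKC^*$. Since $\|B^2J-JM^2\|\le2\|R\|$, (9) gives
$$\|GJ-JM^2\|\lesssim\delta.\tag{11}$$
Let $D$ be multiplication by $1_S$, and let $D_0$ project onto the source coordinates of $\mathbb R^m$. Thus $DJ=JD_0$. The ridge score for class $j$ is $GD(DGD+\eta I)^{-1}1_{S_j}$.

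Put $v=(D_0M^2D_0+\eta I)^{-1}e_{S_j}$. This vector is supported on the source coordinates and equals $e_{S_j}/(1+\eta)+O(\nu)$. By (11),
$$(DGD+\eta I)Jv=Je_{S_j}+O(\delta).$$
So the score is within $O(\delta/\eta)$ of $\sqrt{p_{S_j}}\,JM^2v$. On $T_y$, this ideal score equals
$$\frac{2W_{T_yS_j}}{(1+\eta)p_{T_y}}+O(\nu^2).$$
Its margin is at least $\Delta/4$, and (★) applies.

**Proof of (c).** Define $Z:\mathbb R^m\to L^2(P_U)$ by $Zv=\langle v,z\rangle$. Then $ZZ^*=C\Pi_KC^*$. Let $\mu_g=\mathbb E_g z$, and let $g(u)$ be the group of $u$.

The projections $JJ^*$ and $\Pi_B$ have equal rank, so (6) and (8) give $\|(I-JJ^*)Z\|\lesssim\delta$. Thus
$$\mathbb E\|z-\mu_{g(u)}\|^2\lesssim\delta^2.\tag{12}$$
By (6), $J^*B\Pi_BJ=M+O(\delta^2)$. Combining this with (8),
$$p_gp_{g'}\langle\mu_g,\mu_{g'}\rangle=W_{gg'}+O(\delta^2+\sqrt\varepsilon/\lambda).\tag{13}$$
In particular, $\tfrac12I\preceq J^*ZZ^*J\preceq I$. So the $\mu_g$ have norm $O(1)$ and pairwise distances at least 1.

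Let $\hat\mu(u)$ be the cluster center assigned to $u$. Optimality of the clustering and (12) give $\mathbb E\|\hat\mu(u)-\mu_{g(u)}\|^2\lesssim\delta^2$. Each open ball of radius $1/2$ around a $\mu_g$ must therefore contain a center. These $m$ balls are disjoint, so each contains exactly one.

By Markov's inequality, the corresponding cluster $\Gamma_g$ differs from $g$ on mass $O(\delta^2)$. Cauchy–Schwarz and (12) then give
$$\mathbb E[1_{\Gamma_g}z]=p_g\mu_g+O(\delta^2).$$
By (13), the vote of $\Gamma_{T_y}$ for class $j$ is $W_{T_yS_j}+O(\delta^2+\sqrt\varepsilon/\lambda)$. By (2), this cluster receives label $y$. The target error is therefore $O(\delta^2)$.

**Proof of (d).** The function $G1_S=\langle\sum_yb_y,\bar\phi\rangle$ is linear in the features. By (11), it is within $O(\delta)$ of a function that differs from $1_S$ by $O(\nu)$ pointwise. Thresholding at $1/2$ gives error $O(\delta^2)$. ∎

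**Proof of Corollary 3.** Since $\pi_g^\circ\in V$, Pythagoras and near-optimality give $\sum_g\|\pi_g^\circ-\pi_g\|^2\le\varepsilon$. So (2) holds with $S_{\sigma(y)}$ in place of $S_y$, for $j\ne\sigma(y)$. The proofs above use (C1) and (C2) only through (2) and, in Theorem 2, the inequality $\Delta\le\nu$. ∎

### A.4 Proof of Proposition 4

**(i)** Condition (C1) is a lower bound, so we may assume $\kappa>2r-2$. Put $a=(\kappa-2r+2)\gamma$, which is less than $2\gamma$.

Each group is a single input of mass $1/m$, so $\theta=\xi=0$. There is a view $v_g$ for each group and a view $w_y$ for each class. Assign joint probabilities to groups and views as follows:

- $T_1$ and $S_1$ each put mass $a$ on $w_1$, and mass $\gamma$ on every $v_g$ with $g\notin\{T_1,S_1\}$.
- For $y\ne1$, $T_y$ and $S_y$ each put mass $\kappa\gamma$ on $w_y$.
- Each group $g$ puts its remaining mass on $v_g$.

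The optimal error on a pair is $\sum_x\min\{\Pr(g,x),\Pr(g',x)\}$, and a finite lookup network attains it. It equals $\kappa\gamma$ for every matching pair and is at most $\gamma$ for every mismatched pair. Guessing $g$ on $v_g$ gives $\nu=O(\gamma)$.

Let $V$ contain all functions of the view. Then $P$ has rank at most $m$, so the exact minimizer has $K=P$. Also $R=0$ and $W_{gg'}=\sum_x\Pr(g,x)\Pr(g',x)/\Pr(x)$. Hence
$$W_{T_1S_1}=a/2+O(\gamma^2),\qquad W_{T_1S_2}=\gamma-O(\gamma^2).$$
Class 2 leads by a constant multiple of $\gamma$.

The score expansions in A.2 and A.3 do not use the sign of the margin. They show that each probe's scores on $T_1$ are a common positive multiple of $W_{T_1S_j}$ plus an error. This error is $O(\eta)$ for $\mathrm{PFA}_0$, $O(t\gamma^2)$ for $\mathrm{PFA}_t$, $O(\gamma^2)$ for ridge, and zero for the rounded probe. Each probe therefore prefers class 2 to class 1.

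**(ii)** Each $S_y$ is one input of mass $1/4$ with the single view $w_y$. The target has two ordinary inputs $o_1,o_2$, each of mass $(1-b)/4$, with single views $v_1,v_2$. For each $y$, it also has an input of class $y$ and mass $b/4$ whose view is uniform on $\{v_1,v_2,w_y\}$.

In the first problem, $o_y$ has class $y$. In the second, the classes of $o_1$ and $o_2$ are exchanged. Both problems have $\alpha=b/12$, $\gamma=0$ and $\nu=b/3$.

To check mixing in a target group, shift $f$ so that it vanishes on the view of that group's ordinary input. Let $\mu$ be the mean of $f$ on the rare input. Then $\mathrm{Var}_g(\bar f)=b(1-b)\mu^2$, which is at most $b$ if $f$ originally took values in $[0,1]$.

One of the rare input's three values is zero, so its conditional variance is at least $\mu^2/2$. Thus $\mathrm{Var}_g(f)\ge\frac32\mathrm{Var}_g(\bar f)$, and we may take $\lambda=1/3$.

The learner sees the same data in both problems, while the labels differ on a fraction $1-b$ of the target. Its two expected errors therefore sum to at least $1-b$. ∎

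### A.5 Proof of Theorem 5

We first construct partitions that small networks cannot detect.

**Lemma 3.** *For all $s,\ell\in\mathbb N$ and $\zeta>0$, there are $N$ and a partition of $\{1,\dots,N\}$ into $\ell$ equal parts with the following property. For every network $f:\mathbb R\to\mathbb R$ of size at most $s$, the mean of $f$ on each part differs from its overall mean by at most $\zeta$ times its overall standard deviation.*

*Proof.* Membership in a superlevel set of such a network is decided by a bounded number of arithmetic operations and comparisons on boundedly many real parameters. Such families of sets have finite VC dimension (Goldberg and Jerrum, 1995). By Sauer's lemma, they induce only polynomially many subsets $A\subseteq\{1,\dots,N\}$.

Take a uniformly random equipartition. Hoeffding's inequality for sampling without replacement and a union bound show that, with positive probability,
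$$\big|\,|A\cap\text{part}|-|A|/\ell\,\big|\le\sqrt{C_0|A|\log N}$$
for all these sets and all parts. Here $C_0$ depends only on $s$ and $\ell$.

Center $f$, and let $h_1\ge\dots\ge h_N\ge h_{N+1}=0$ be the sorted values of $f_+$. Decomposing $f_+$ into superlevel sets gives
$$\Big|\sum_{\text{part}}f_+-\frac1\ell\sum f_+\Big|\le\sqrt{C_0\log N}\sum_j(h_j-h_{j+1})\sqrt j\le\sqrt{C_0\log N}\sum_j\frac{h_j}{\sqrt j}.$$
By Cauchy–Schwarz, the last sum is at most $\sqrt{N(1+\log N)}\,\mathrm{sd}(f)$. The same argument applies to $f_-$. Multiply by $\ell/N$ and take $N$ to be a large multiple of $\ell$. ∎

**Parameters.** Choose $a>0$ small in terms of $r$. Then choose $\xi,\varepsilon\in(0,1/2)$ small in terms of $a^I$, $r$ and $\eta$. The sizes $s_i$ are fixed below.

**Views.** A view is a pair (site, tag) in $\mathbb R^2$. Each group owns one private site.

For each level $i\le I$ and class $y$, place a pool of $N_i$ consecutive integer sites in its own interval. Split the pool in half using Lemma 3 with parameters $(s_i,2,1/2)$. Give one half to $T_y$ and the other to $S_{\sigma_i(y)}$.

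Split a set of tags into $n$ parts using Lemma 3 with parameters $(s_I,n,\sqrt\xi)$.

**Augmentations.** All inputs have equal mass. The $j$-th input of a group draws its tag uniformly from the $j$-th part. Independently, with probability $a^i$ it draws a uniform site from its group's half at level $i$, for $i=1,\dots,I$. With the remaining probability it uses its group's private site.

The site determines the group and the tag determines $j$. So no two inputs share a view.

**Mixing.** Fixing the site turns a network $f$ into a network of the tag of the same size. If $f$ has size at most $s_I$, Lemma 3 and Jensen's inequality give
$$|\bar f(u)-\mathbb E_gf|\le\sqrt{\xi\,\mathrm{Var}_g(f)}\qquad(u\in g).$$
This proves (C3) with $\theta=1/2$, and also the variance bound in (C4).

**Hard pairs at level $i$.** Rename the target class $y$ as $\sigma_i(y)$, and set $s^*=s_i$. Each matching pair now owns the two halves of one level-$i$ pool. Within a group, the tag is uniform and independent of the site. For each fixed tag, the means of a discriminator on the two halves differ by at most $1/2$. Hence (C1) holds with $\alpha=a^i/(2m)$.

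**Witness at level $i$.** The witness looks up the owner of each private site and of each site at a level below $i$. For every other site, it identifies only the pool. Its size depends only on $r$, $I$ and $N_1,\dots,N_{i-1}$.

Its group guess can fail only at levels $i$ and above, so we may take $\nu=2a^i$. Mismatched pairs occupy different pools at level $i$, so we may take $\gamma=2a^{i+1}/m$. For small $a$,
$$\Delta\ge\frac{a^i}{8m},\qquad\nu\le c\lambda,\qquad\nu^2\le c\Delta.$$

**Choice of sizes.** Let $q_i$ be the value of $q$ for the level-$i$ witness. Choose
$$s_i>s_{i-1}+100\,(q_i+2kq_i/\varepsilon),$$
omitting $s_{i-1}$ when $i=1$, and then choose $N_i$. Choose the tags last. Each choice depends only on earlier ones.

By (1), at least 99% of the sizes $s\le s_i$ satisfy $s\le s_i-q_i$ and make every encoder in the statement stable. For our choice of $\xi$ and $\varepsilon$, Theorem 2(b) bounds the error against the renamed labels by less than $0.01/r$. Each target group has conditional mass $1/r$, so more than 99% of each $T_y$ receives the label $\sigma_i(y)$. ∎
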